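# The Exact Berry–Esseen Constant for Very Sparse Random Projections

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Very sparse random projections multiply data in $\mathbb R^D$ by a random matrix whose entries are nonzero with probability $1/s$. Li, Hastie and Church justified the method by proving that each standardized coordinate of a projected vector $u$ is within Kolmogorov distance $0.8L$ of the normal law, where $L=\sqrt s\,\|u\|_3^3/\|u\|_2^3$. Later Berry–Esseen inequalities lower the factor $0.8$ to slightly more than $0.3057$ for large $s$.

We determine the best possible factor. For every $s\ge3$, every $D$ and every $u$, the distance is at most $0.23441\ldots\times L$. No smaller constant works, even for the recommended choice $s=\sqrt D$. The inequality holds for all sums of independent symmetric variables that vanish with probability at least $2/3$. It also gives the exact Berry–Esseen constant for symmetric Poisson random sums.

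**Categories and Subject Descriptors:** G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Random projections, Berry–Esseen inequality, Sharp constants

## 1. INTRODUCTION

A random projection replaces a data vector $u\in\mathbb R^D$ by $v=k^{-1/2}\mathbf R^{\mathrm T}u\in\mathbb R^k$. The entries $r_{ji}$ of $\mathbf R\in\mathbb R^{D\times k}$ are independent, with mean zero and variance one. If they are normal, then so are the coordinates $v_i$. Cheaper matrices give only approximately normal coordinates, and the size of the error determines how cheap the matrix may be.

### 1.1 Sparse and Very Sparse Random Projections

Achlioptas [1] considered, for $s=1$ and $s=3$, the distribution
$$\Pr(r_{ji}=\sqrt s)=\Pr(r_{ji}=-\sqrt s)=\frac1{2s},\qquad \Pr(r_{ji}=0)=1-\frac1s .\tag{1}$$
Li, Hastie and Church [9] proposed much larger values, such as $s=\sqrt D$. For $u\neq0$, write
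$$\Delta=\sup_y\left|\Pr\left(\frac{\sqrt k\,v_i}{\|u\|_2}\le y\right)-\Phi(y)\right|,\qquad L=\sqrt s\,\frac{\|u\|_3^3}{\|u\|_2^3},$$
where $\Phi$ is the standard normal distribution function. Their main distributional result [9, Lemmas 4 and 5] is
$$\Delta\le0.8\,L,\tag{2}$$
where $u$ is a data point or the difference of two data points.

### 1.2 The Role of the Constant

For constant vectors, $L=\sqrt{s/D}$ and $v_i$ has an atom of this order at zero. The order of (2) therefore cannot be improved, and what remains is the constant. The value of $s$ certified at a given accuracy, and hence the speedup, is inversely proportional to its square.

## 2. KNOWN BOUNDS

Let $S=\sum_jX_j$ be a sum of independent centered variables with total variance one. In agreement with the notation above, put
$$\Delta=\sup_y|\Pr(S\le y)-\Phi(y)|,\qquad L=\sum_j\mathrm E|X_j|^3 .$$
Also put $L'=\sum_j(\mathrm EX_j^2)^{3/2}$. Under (1), $L'=L/\sqrt s$.

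### 2.1 General Summands

The best published bounds of this form that we know are due to Shevtsova [15]:
$$\Delta\le\min\{0.5583L,\ \ 0.3723(L+0.5L'),\ \ 0.3057(L+L')\}.\tag{3}$$
Bounds with smaller leading coefficients and an additional remainder term are known; see [4], and [16] for symmetric summands. They describe the limit $L\to0$.

### 2.2 Poisson Random Sums

Sparse sums are close relatives of Poisson random sums, for which the constant is known to lie between $0.266$ and $0.3031$ [15, 17]. An earlier lower bound, $0.2344$, comes from a symmetric example [8, 11]. It equals $\eta/2$, where
$$\eta=\max_{\lambda>0}\sqrt\lambda\,e^{-\lambda}I_0(\lambda)=0.46882\ldots$$
and $I_0$ is the modified Bessel function. The maximum is attained at $\lambda_*\approx0.79$. The same $\eta$ is the sharp constant in a bound for the atoms of Bernoulli sums [2].

### 2.3 Exact Constants

Few Berry–Esseen constants are known exactly. For symmetric binomial laws the constant is $1/\sqrt{2\pi}=0.3989\ldots$ [6], so no inequality covering all symmetric summands can go below that value. For identically distributed summands, Esseen's constant $0.4097\ldots$ has recently been shown to be valid once the number of summands is large [5].

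## 3. OUR CONTRIBUTIONS

- We prove $\Delta\le(\eta/2)L$ for all $s\ge3$, with no remainder term and no assumption on the data. The constant is optimal.
- The inequality holds for every symmetric projection distribution of density at most $1/3$, and for symmetric Poisson random sums. The example of [8, 11] is thus extremal in the symmetric case.
- As $L\to0$, the constant improves to $1/(2\sqrt{2\pi})=0.19947\ldots$, which is also optimal.
- For heavy-tailed data, large coordinates can be truncated in $L$ without changing the constant $\eta/2$.

## 4. MAIN RESULTS

This section states the results, and Appendix A proves them. Call $S=X_1+\dots+X_D$ a *sparse symmetric sum* if the $X_j$ are independent and symmetric, $\Pr(X_j\ne0)\le1/3$ for each $j$, and $\sum_j\mathrm EX_j^2=1$.

### 4.1 The Exact Constant

**THEOREM 1.** *Every sparse symmetric sum satisfies*
$$\Delta\le\frac\eta2\,L .$$
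*In particular, under (1), for all $s\ge3$, all $D$ and all $u\ne0$,*
$$\sup_y\left|\Pr\left(\frac{\sqrt k\,v_i}{\|u\|_2}\le y\right)-\Phi(y)\right|\le\frac\eta2\,\sqrt s\,\frac{\|u\|_3^3}{\|u\|_2^3},\qquad\frac\eta2=0.23441\ldots\tag{4}$$
*The constant is optimal: if $s\to\infty$ with $s\le D$, then $\sup_u\Delta/L\to\eta/2$.*

Inequality (4) is the case $X_j=r_{ji}u_j/\|u\|_2$. Some sparsity is necessary, because $s=D=1$ gives $L=1$ and $\Delta=0.341\ldots$. We do not treat $1<s<3$.

Bounds such as (3) rest on a numerical optimization of a smoothing inequality, which loses accuracy at the extremal law. We instead treat each interval $[-x,x]$ according to the ratio $x/L$. For short intervals, convexity reduces the problem to a single jump size, with no loss at $x=0$. For longer intervals, we integrate over level sets of the characteristic function. This removes $L$ from the problem and leaves elementary inequalities.

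### 4.2 The Asymptotic Constant

**THEOREM 2.** *Along any sequence of sparse symmetric sums with $L\to0$,*
$$\limsup\frac\Delta L\le\frac1{2\sqrt{2\pi}} .$$
*Conversely, under (1) with $s\ge3$ and $u=(1,\dots,1)$,*
$$\Delta\ge\frac{2\Phi(\pi/L)-1}{2\sqrt{2\pi}}\,L .$$

For constant vectors and every $3\le s\le D$, the two theorems give $0.199L\le\Delta\le0.2345L$. Theorem 2 is close in spirit to the expansions in [4, 16] and is included as a complement to Theorem 1.

### 4.3 Symmetric Poisson Random Sums

**COROLLARY 1.** *Let $Y_1,Y_2,\dots$ be i.i.d. and symmetric with $\mathrm EY_1^2=1$, and let $N$ be an independent Poisson variable with mean $\lambda$. Then*
$$\sup_y\left|\Pr\left(\frac{Y_1+\dots+Y_N}{\sqrt\lambda}\le y\right)-\Phi(y)\right|\le\frac\eta2\,\frac{\mathrm E|Y_1|^3}{\sqrt\lambda},$$
*and $\eta/2$ is the smallest constant with this property.*

## 5. HEAVY TAILS

A few large coordinates can dominate $\|u\|_3$ while contributing little to $\|u\|_2$. The next result, proved in Appendix B, limits their influence.

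**THEOREM 3.** *Every sparse symmetric sum satisfies $\Delta\le\frac\eta2\sum_j\mathrm E\left[X_j^2\min(|X_j|,4)\right]$. Under (1) with $s\ge3$, this reads*
$$\Delta\le\frac\eta2\sum_{j=1}^D\frac{u_j^2}{\|u\|_2^2}\min\left(\frac{\sqrt s\,|u_j|}{\|u\|_2},\,4\right).$$

## 6. NUMERICAL COMPARISON

Table 1 evaluates the bounds at the dimension and sparsity levels used in [9].

**Table 1: Bounds on $\Delta$ for $u=(1,\dots,1)$ and $D=2^{16}$.**

| $s$ | Bound (2) | Bound (3) | Theorem 1 | Lower bound $0.199L$ |
|---|---|---|---|---|
| 3 | 0.00541 | 0.00325 | 0.00159 | 0.00134 |
| 256 | 0.0500 | 0.0203 | 0.0147 | 0.0124 |
| 6000 | 0.2421 | 0.0937 | 0.0710 | 0.0602 |

For any data vector and any target accuracy, (4) certifies a value of $s$ about $11.6$ times as large as (2) does, and at least $1.7$ times as large as (3) does.

## 7. CONCLUSION

The Berry–Esseen constant of very sparse random projections is $\eta/2$. It is approached by vectors with about $0.79s$ equal nonzero coordinates. When $L$ is small the constant drops to $1/(2\sqrt{2\pi})$, and constant vectors are asymptotically extremal.

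# APPENDIX

## A. PROOFS

Let $S$ be a sparse symmetric sum with $L<\infty$ and characteristic function $f$. Let $Z$ be standard normal, and put
$$G(x)=\Pr(|S|\le x)-\Pr(|Z|\le x).$$
By symmetry, $2\Delta=\sup_{x\ge0}|G(x)|$. Write $x=zL$. The inequality of Theorem 1 says that
$$\sigma G(zL)\le\eta L\qquad(z\ge0,\ \sigma=\pm1).\tag{5}$$
The proof of (5) is divided as follows.

| Sign | Section A.2 | Section A.4 | Section A.5 |
|---|---|---|---|
| $\sigma=+1$ | $z\le0.5$ | $0.5\le z\le0.8$ | $z\ge0.8$ |
| $\sigma=-1$ | $z\le1.175$ | | $z\ge1.175$ |

The number $1.175$ is chosen because $1.175/\sqrt{2\pi}<\eta$. We write $\hat g(y)=\int g(\xi)e^{-iy\xi}d\xi$ and $\Lambda_b(\xi)=(1-|\xi|/b)_+$. Decimals in inequalities are rounded in the safe direction.

### A.1 Characteristic Functions

Let $\psi(y)=(1-\cos y)/y^2$. We quote two results.

**(P1)** ([13]; see [14, Lemma 3 and its proof].) Let $\varkappa=\sup_{y>0}(\frac12-\psi(y))/y=0.09916\ldots$, attained at $y_*=3.9958\ldots$. Define the nonincreasing function $\psi_*$ to be $\frac12-\varkappa y$ on $[0,y_*]$, $\psi(y)$ on $[y_*,2\pi]$, and $0$ beyond. If $\mathrm EX^2=1$ and $\mathrm E|X|^3=\beta$, then
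$$\mathrm E(1-\cos tX)\ge t^2\psi_*(\beta t)\qquad(t\ge0).$$

**(P2)** ([12]; see also [18].) For $0<y<2\pi$, put
$$q(y)=1-\frac y{2\pi},\qquad\nu(y)=q(y)\cot\frac y2+\frac1\pi,$$
and let both vanish for $y\ge2\pi$. Put
$$H(\xi)=\frac1\pi\int_0^{2\pi}\nu(y)\sin\xi y\,dy,\qquad K(\xi)=\frac1\pi\int_0^{2\pi}q(y)\cos\xi y\,dy=\left(\frac{\sin\pi\xi}{\pi\xi}\right)^2 .$$
Then $|H-\operatorname{sgn}|\le K$, where we may take $\operatorname{sgn}0=1$. Moreover, $\Gamma:=\sqrt{q^2+\nu^2}$ satisfies $y\,\Gamma(y)\le2\times1.0253<2.051$.

Define a positive random variable $J$, the *jump size*, by $\mathrm E\varphi(J)=\sum_j\mathrm E[X_j^2\varphi(|X_j|)]$ for all bounded measurable $\varphi$. Then $\mathrm EJ=L$.

**LEMMA 1.** *For $t\ge0$,*
$$e^{-t^2/2}\le f(t)\le\exp\left(-t^2\,\mathrm E\psi(Jt)\right)\le\exp\left(-t^2\psi_*(Lt)\right).$$

**PROOF.** The function $y^2/6+\log\frac{2+\cos y}3$ is even and vanishes at $0$. Its second derivative is $\frac{(1-\cos y)^2}{3(2+\cos y)^2}\ge0$. Hence $\frac{2+\cos y}3\ge e^{-y^2/6}$.

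In distribution, $X_j=B_jY_j$, where $B_j$ is Bernoulli$(1/3)$ and independent of $Y_j$. By Jensen's inequality,
$$\mathrm E\cos tX_j=\mathrm E\,\frac{2+\cos tY_j}3\ge e^{-t^2\mathrm EY_j^2/6}=e^{-t^2\mathrm EX_j^2/2}.$$
Multiplying over $j$ gives the first inequality. The second follows from $0<\mathrm E\cos tX_j\le\exp(-\mathrm E(1-\cos tX_j))$. For the third, apply (P1) at $t/\sqrt D$ to $\sqrt D\,X_j$ with a uniformly random index $j$. □

### A.2 Short Intervals

**The case $\sigma=-1$, $z\le1.175$.** We may assume $x>0$. Since $\hat\Lambda_x\ge0$, Lemma 1 gives $\Pr(|S|\le x)\ge\mathrm E\Lambda_x(S)\ge\mathrm E\Lambda_x(Z)$. Therefore
$$-G(x)\le\mathrm E\left[|Z|/x;\ |Z|\le x\right]\le x/\sqrt{2\pi}\le\eta L .$$

**The case $\sigma=+1$, $z\le1/2$.** This case contains the extremal example.

**LEMMA 2.** *If $0\le z\le1/2$, then $\Pr(|S|\le zL)\le\eta L(1+1.6z)$.*

The lemma implies (5) in this range. If $x\le0.6$, concavity gives $\Pr(|Z|\le x)\ge0.752x\ge1.6\eta x$. If $x>0.6$, then $L>1.2$ and $G(x)\le\Pr(|Z|>0.6)<0.549<\eta L$.

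**PROOF OF LEMMA 2.** *Step 1: a majorant.* Take $c>0$ with $c\ge z$, and let $b=2z+c$, so that $1\le b/c\le3$. Put $\alpha=1_{[-b/2,b/2]}$ and $\beta=c^{-1}1_{[-c/2,c/2]}$. The trapezoid $g=\alpha*\beta$ equals $1$ on $[-z,z]$ and vanishes outside $[-z-c,z+c]$. Let
$$g_0=\frac1{4b}(\alpha+b\beta)*(\alpha+b\beta)=\frac14\Lambda_b+\frac12g+\frac b{4c}\Lambda_c,\qquad\gamma=g_0(0)=\frac{3+b/c}4\le\frac32 .$$
Then $\int g_0=b$ and $\hat g_0=(\hat\alpha+b\hat\beta)^2/(4b)\ge\max(\hat g,0)$. Since $f>0$,
$$\Pr(|S|\le zL)\le\mathrm Eg(S/L)\le\frac1{2\pi}\int\hat g_0(y)f(y/L)\,dy.\tag{6}$$

*Step 2: a single jump size.* Let $N_\lambda$ have characteristic function $e^{-\lambda(1-\cos y)}$. Its probabilities $p_n=e^{-\lambda}I_{|n|}(\lambda)$, $n\in\mathbb Z$, decrease in $|n|$, and $p_0\le\eta/\sqrt\lambda$. The sum $p_0+p_1$ is the quantity in Kanter's inequality [7]. Bounding $\cos^2$ by $\cos$ and substituting for $2\sin(y/2)$ gives
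$$p_0+p_1=\frac2\pi\int_0^\pi\cos^2\frac y2\;e^{-2\lambda\sin^2(y/2)}dy\le\frac2{\sqrt{2\pi\lambda}}\le\frac{12}7\frac\eta{\sqrt\lambda}.$$

For $a>0$, let $\Sigma=\sum_{n\in\mathbb Z}g_0(an)$. Then $\mathrm Eg_0(aN_\lambda)\le\gamma p_0+(\Sigma-\gamma)p_1$. If $\Sigma\ge2\gamma$, this is at most $\Sigma(p_0+p_1)/2$. Otherwise, write it as $(\Sigma-\gamma)(p_0+p_1)+(2\gamma-\Sigma)p_0$. In both cases, for every $\tau>0$,
$$\mathrm Eg_0(aN_{\tau/a^2})\le\frac{\eta\,\rho(a)}{\sqrt\tau},\qquad\rho(a):=b\max\left(\frac{6X}7,\ \frac{5X+2\zeta}7\right),\tag{7}$$
where $X=a\Sigma/b$ and $\zeta=\gamma a/b$.

*Step 3: the lattice sum.* We claim that
$$X\le1+\tfrac49\zeta^2\ \ (\zeta>0),\qquad X\le\zeta+\tfrac\zeta3\left(1-\tfrac{2\zeta}3\right)_+\ \ (\zeta\ge1),\qquad X\le\tfrac{11}9\ \ (\tfrac23\le\zeta\le1).\tag{8}$$

For $d\ge0$ we have $a\sum_n(d-|an|)_+=d^2+a^2\{d/a\}(1-\{d/a\})$, where braces denote the fractional part. This lies in $[d^2,d^2+a^2/4]$. The function $g_0$ is a linear combination of the functions $(d-|\xi|)_+$, and its positive coefficients are $\frac1{4b}$, $\frac1{2c}$ and $\frac b{4c^2}$. Hence $X\le1+(a/b)^2(\gamma-\frac12)^2$. The first bound follows because $\gamma-\frac12\le\frac23\gamma$. The term $\frac14\Lambda_b$ alone gives $X\ge\frac14$, so $\rho$ is bounded away from zero.

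Next, $b/\gamma\ge z+c$, since this is equivalent to $(b/c-1)(b/c-3)\le0$. If $\zeta\ge1$, then $a\ge z+c$ and $a/b\ge2\zeta/3>1/2$. Thus $X=\zeta+\frac a{2b}(1-\frac ab)_+$, which gives the second bound.

If $\frac23\le\zeta\le1$, then $a\ge z$. Since $g_0$ is convex on $[z,\infty)$, the ratio $X/\zeta=\Sigma/\gamma$ is convex in $\zeta$ on this range. By the first two bounds, its endpoint values are at most $97/54$ and $10/9$. Hence $X\le\zeta(\frac{19}6-\frac{37}{18}\zeta)\le\frac{11}9$. This proves (8).

For $\zeta<16/7$, let $\Theta(\zeta)=0.9(1-7\zeta/16)^{-1/2}$. This function is convex, and its tangents at $0$, $2/3$ and $4/3$ show that
$$\Theta(\zeta)\ge\max\{0.9+0.196\zeta,\ \ 0.849+0.33\zeta,\ \ 0.418+0.73\zeta\}.$$
From (8) we obtain $\rho/b\le\Theta$, as follows.

- On $[0,\frac23]$, the two terms in the maximum in (7) lie below the first and second lines, respectively. By convexity it suffices to check the endpoints.
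- On $[\frac23,1]$, both terms lie below the second line.
- On $[1,\frac32]$, $\rho/b\le\frac5{14}+\frac{16}{21}\zeta$, which lies below the third line.
- For $\zeta\ge\frac32$, $\rho/b=\zeta$, and $\zeta^2(1-7\zeta/16)\le\frac4{27}(\frac{16}7)^2<0.81$.

Consequently, for all $\zeta>0$,
$$(b/\rho)^2\ge\frac{1-7\zeta/16}{0.81},\qquad(b/\rho)^2\ge\frac3{\zeta_1^2}-\frac{2\zeta}{\zeta_1^3}\quad\text{for every }\zeta_1\ge\tfrac74.\tag{9}$$
For $\zeta\ge3/2$, the second inequality is the tangent inequality for $\zeta^{-2}$. For $\zeta\le3/2$, its right side decreases in $\zeta_1$, and at $\zeta_1=7/4$ it is below the right side of the first inequality.

*Step 4: averaging.* This step adapts the use of Hölder's inequality in [3]. Let $a=J/L$, which has mean one, and put
$$\bar\rho=\left(\mathrm E\rho(a)^{-2}\right)^{-1/2},\qquad W=\frac{\bar\rho^2}{\rho(a)^2},\qquad\tau=\frac1{L^2W}.$$
Since $\mathrm EW=1$, Lemma 1 and Jensen's inequality give
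$$f(y/L)\le\exp\left(-\mathrm E[W\tau y^2\psi(ay)]\right)\le\mathrm E\left[We^{-\tau y^2\psi(ay)}\right].$$
For fixed $a$, the last exponential is the characteristic function of $aN_{\tau/a^2}$. By (6) and (7),
$$\Pr(|S|\le zL)\le\mathrm E\left[W\eta\rho(a)/\sqrt\tau\right]=\eta L\bar\rho .$$

To bound $\bar\rho$, take expectations in (9), using $\mathrm E\zeta=\gamma/b$. If $z\le1/5$, choose $c=1/3$. Then $\zeta_1=\gamma/b\ge7/4$, and the second inequality gives $\bar\rho\le\gamma=1+1.5z$.

If $1/5\le z\le1/2$, choose $c=1/2$. The first inequality gives $\bar\rho^2\le1.62(1+4z)^3/(1+25z)$. This is at most $(1+1.6z)^2$, because
$$(1+25z)(1+1.6z)^2-1.62(1+4z)^3=(1-2z)(19.84z^2+7.52z-0.62)\ge0.\qquad\square$$

### A.3 Level Sets

Comparing integrals through level sets is a device familiar from [10]. Define $\omega(y)\ge0$ by $f(y/L)=e^{-\omega(y)^2/(2L^2)}$, and let $E_w=\{y\ge0:\omega(y)\le w\}$. Write $\mathrm{Si}(\theta)=\int_0^\theta t^{-1}\sin t\,dt$.

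**LEMMA 3.** *Let $\kappa$ be an integrable function such that*
$$\sigma\Pr(|S|\le zL)\le\frac1\pi\int_0^\infty\kappa(y)f(y/L)\,dy\tag{10}$$
*and*
$$T(w):=\int_{E_w}\kappa(y)\,dy-2\sigma\,\mathrm{Si}(zw)\le1.175\,w\qquad\text{for all }w>0.\tag{11}$$
*Then (5) holds.*

**PROOF.** Let $V\ge0$ satisfy $\Pr(V\ge w)=e^{-w^2/(2L^2)}$. Then $f(y/L)=\Pr(y\in E_V)$, and
$$\Pr(|Z|\le zL)=\frac2\pi\int_0^\infty\frac{\sin zy}y\,e^{-y^2/(2L^2)}dy=\frac2\pi\,\mathrm E\,\mathrm{Si}(zV).$$
By Fubini's theorem, $\sigma G(zL)\le\mathrm ET(V)/\pi$. Since $\mathrm EV=L\sqrt{\pi/2}$, this is at most $1.175L/\sqrt{2\pi}<\eta L$. □

Put $w_0=1.785$. For $w\le w_0$, let $y_1=y_1(w)\in[0,2.55]$ solve $y_1\sqrt{1-y_1/5}=w$, and put
$$r=w/y_1=\sqrt{1-y_1/5}\in[0.7,1].$$
Lemma 1 gives $\omega(y)\le y$ everywhere. It also gives $\omega(y)\ge y\sqrt{1-y/5}$ on $[0,y_*]$ and $\omega(y)\ge2\sin(y/2)$ on $[y_*,2\pi]$. The function $y\sqrt{1-y/5}$ increases on $[0,2.55]$ and exceeds $w_0$ on $(2.55,4]$. Hence $[0,w]\subset E_w$ for all $w$, and
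$$E_w\cap[0,2\pi]\subset[0,y_1]\cup[2\pi-2\arcsin(w/2),\,2\pi]\qquad(w\le w_0).\tag{12}$$

We will use three standard facts about the sine integral. It increases on $[0,\pi]$, it lies in $[1.41,1.86]$ on $[\pi,\infty)$, and $\mathrm{Si}(\theta)\ge\theta-\theta^3/18$.

### A.4 Intervals of Intermediate Length

Let $\sigma=+1$ and $0.5\le z\le0.8$. The positive function $g_1(\xi)=(1+(e-1)\xi^2)e^{-\xi^2}$ is at least $1$ on $[-1,1]$, by convexity of the exponential. Its transform
$$\hat g_1(\tau)=\sqrt\pi\left(\frac{e+1}2-\frac{e-1}4\tau^2\right)e^{-\tau^2/4}$$
is positive exactly for $|\tau|<\tau_0=2.0803\ldots$. Since $f>0$, (10) holds with $\kappa(y)=z\,\hat g_1(zy)_+$, which vanishes for $y\ge4.161$. Put
$$M(\tau)=\int_0^\tau\hat g_1=\pi\,\mathrm{erf}(\tau/2)+\frac{(e-1)\sqrt\pi}2\,\tau e^{-\tau^2/4}.$$
The total integral of $\kappa$ is $M(\tau_0)<3.772$. For $w\ge w_0$ we have $2\,\mathrm{Si}(zw)+1.175w\ge1.70+2.09$, so (11) holds.

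Let $w\le w_0$. The second interval in (12) lies to the right of $4.077$, and it meets the support of $\kappa$ only if $w>1.7$. It then contributes at most $\int_{2.038}^{\tau_0}\hat g_1<0.003<0.005w$. With $\tau=zy_1\le2.04$, it therefore suffices to prove
$$M(\tau)\le2\,\mathrm{Si}(\tau r)+1.17w.\tag{13}$$
If $\tau\ge1.6$, then $y_1\ge2$, $w\ge1.549$ and $\tau r\ge1.12$. The right side of (13) then exceeds $3.89$.

Suppose $\tau\le1.6$. The inequality $e^{-t}\le1-t+t^2/2$ gives
$$M(\tau)/\tau\le3.296-0.528\tau^2+0.059\tau^4 .$$
Also $r\ge1-0.1y_1-0.007y_1^2$ for $y_1\le2.55$. With $p=1/z\in[1.25,2]$, inequality (13) thus follows from
$$(2+1.17p)(1-0.1p\tau-0.007p^2\tau^2)-3.296+0.416\tau^2-0.059\tau^4\ge0 .$$
The left side is concave in $p$. At $p=1.25$ and $p=2$ it is at least
$$0.166-0.433\tau+0.378\tau^2-0.059\tau^4\quad\text{and}\quad1.044-0.868\tau+0.294\tau^2-0.059\tau^4,$$
respectively. Use $\tau^4\le\tau^2$ on $[0,1]$ and $\tau^4\le3.56\tau^2-2.56$ on $[1,1.6]$. For the first polynomial, both resulting quadratics have negative discriminant. For the second, both are decreasing and are positive at the right endpoint. This proves (13), and hence (11).

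### A.5 Long Intervals

Let $\sigma=+1$ and $z\ge0.8$, or let $\sigma=-1$ and $z\ge1.175$. Apply (P2) to $1_{\{|\xi|\le z\}}=\frac12(\operatorname{sgn}(z-\xi)+\operatorname{sgn}(z+\xi))$ at $\xi=S/L$. Taking expectations gives (10) with
$$\kappa(y)=q(y)\cos zy+\sigma\nu(y)\sin zy,\qquad|\kappa|\le\Gamma .$$
Put $\mu(y)=2/y-\nu(y)$ and
$$\epsilon(y)=q(y)\cos zy-\sigma\mu(y)\sin zy,\qquad I(w)=\int_0^w\epsilon(y)\,dy .$$
Since $[0,w]\subset E_w$,
$$T(w)=I(w)+\int_{E_w\setminus[0,w]}\kappa.\tag{14}$$

**Bounds on the kernel.** Use the expansion $\frac1{\pi t}-\cot\pi t=\frac{2t}\pi\sum_{j\ge1}(j^2-t^2)^{-1}$ at $t=y/(2\pi)$ and at $t=q(y)$. It gives
$$\frac{q(y)\,y}6\le\mu(y)\le\frac y6,\qquad\nu\ge0,\qquad\nu\le\frac{4q^2}\pi\ \text{ on }[\pi,2\pi].\tag{15}$$
Thus $\Gamma\le q+8q^3/\pi^2$ on $[\pi,2\pi]$. For $w\le2$ and $Q=\arcsin(w/2)/\pi$, we get
$$\int_{2\pi-2\arcsin(w/2)}^{2\pi}\Gamma\le h(w):=\pi Q^2+\frac4\pi Q^4 .$$
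For $w\le w_0$, (12) and (14) now give
$$T(w)\le I(w)+\int_w^{y_1}\kappa_++h(w)\le I(w)+wU(w),\qquad U(w):=\frac{2.051\log(y_1/w)+h(w)}w.\tag{16}$$

The functions $h(w)/w^2$, $U(w)$ and $wU(w)$ are increasing and convex. To see this, note that $\arcsin$ has nonnegative Taylor coefficients. Also, $y_1$ is the increasing limit of the iterates of $y\mapsto w(1-y/5)^{-1/2}$ started at $0$. Each iterate is a power series in $w$ with nonnegative coefficients and no constant term, and $\log(y_1/w)=-\frac12\log(1-y_1/5)$.

From $y_1(1)=1.1378\ldots$, $y_1(1.44)=1.8$ and $y_1(w_0)=2.55$, we obtain
$$U(0+)<0.206,\quad U(1)<0.354,\quad1.44\,U(1.44)<0.669,\quad w_0U(w_0)<1.139,\quad U(w_0)<0.638 .$$
Also $4\pi h(1)<1.11$ and $h(w_0)<0.128w_0^2$.

We verify (11) in five cases. Write $\theta=zw$. In Cases 1–4, $w\le w_0$.

**Case 1: $\theta\ge2.19$.** Integration by parts gives
$$\frac1w\int_0^wq(y)\cos zy\,dy=q(w)\frac{\sin\theta}\theta+(1-q(w))\psi(\theta)\le0.372 .$$
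Moreover, $\int_0^w\mu\le w^2/12\le0.149w$. So $I(w)\le0.521w$, and (16) gives $T(w)\le1.159w$.

**Case 2: $\sigma=-1$ and $\theta\le2.19$.** Here $zy_1\le2.19/0.7<\pi$, so on $[0,y_1]$,
$$-\kappa(y)=q(y)\frac{\sin((z-\frac12)y)}{\sin(y/2)}+\frac{\sin zy}\pi\ge0 .$$
On $[0,w]$ we have $q\ge0.7$, so $\epsilon\le\sqrt{q^2+\mu^2}\le q+y^2/50$. The first bound in (16) gives
$$T(w)\le w-\frac{w^2}{4\pi}+\frac{w^3}{150}+0.128w^2\le1.11w .$$

**Case 3: $\sigma=+1$ and $0.8\le\theta\le2.19$.** By (15),
$$I(w)\le\tilde I(w,z):=\int_0^wq(y)\left(\cos zy-\frac y6\sin zy\right)dy .$$
The integrand decreases in $z$ as long as $zw\le2.19$. We may therefore replace $z$ by $0.8\max(1,1/w)$.

Let $F(w)=\tilde I(w,0.8)$. Its derivative decreases on $[0,w_0]$, so $F$ is concave there. Elementary integration gives
$$F(1)<0.793,\qquad F'(1)<0.486,\qquad F(1.6)<0.945,\qquad0<F'(1.6)<0.024 .$$

- For $w\le1$, the ratio $\tilde I(w,0.8/w)/w=\int_0^1(1-\frac{wt}{2\pi})(\cos0.8t-\frac{wt}6\sin0.8t)\,dt$ is a convex quadratic in $w$. Its sum with $U(w)$ is at most $0.897+0.206$ at $w=0$ and at most $0.793+0.354$ at $w=1$. Both values are below $1.175$.
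- For $1\le w\le1.44$, $T(w)\le0.793+0.486(w-1)+wU(w)$. This convex bound is below $1.175w$ at both endpoints, since $1.147<1.175$ and $1.676<1.692$.
- For $1.44\le w\le w_0$, the tangent at $1.6$ gives $F\le0.95$. The convex bound $0.95+wU(w)$ is below $1.175w$ at both endpoints, since $1.619<1.692$ and $2.089<2.097$.

**Case 4: $\sigma=+1$ and $\theta\le0.8$.** Now $w\le1$, $y_1\le1.138$ and $r\ge0.8788$. Put $\vartheta=zy_1\le0.911$, and note that $y_1\le1.25\vartheta$. Since $\kappa\ge0$ on $[0,y_1]$, (16) gives
$$T(w)\le\tilde I(y_1,z)+\int_w^{y_1}\frac{2\sin zy}y\,dy+h(w).$$
We bound the three terms in turn.

For $0\le t\le0.911$, we have $\cos t\le1-0.466t^2$ and $\sin t\ge0.867t$. Also $\int_0^{y_1}q(y)y^2dy\ge0.288y_1^3$. Hence
$$\tilde I(y_1,z)\le y_1-\frac{y_1^2}{4\pi}-(0.134z^2+0.041z)y_1^3 .$$
The middle term is at most $2z(y_1-w)\sin\theta/\theta$, where
$$y_1-w=\frac{y_1^2}{5(1+r)}\le0.1065y_1^2,\qquad\frac{\sin\theta}\theta\le1-0.16\theta^2\le1-0.123\vartheta^2 .$$
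By convexity, $4\pi h(w)/w^2\le1+0.11w\le r^{-2}$, so $h(w)\le y_1^2/(4\pi)$. Combining these bounds and using $y_1\le1.25\vartheta$,
$$\begin{aligned}\frac{T(w)-1.175w}{y_1}&\le-0.175+0.213\vartheta(1-0.123\vartheta^2)-0.134\vartheta^2+(0.1252-0.041\vartheta)y_1\\&\le0.01-0.185(1-\vartheta)^2-0.026\vartheta^3 .\end{aligned}$$
This is negative, because $0.185(1-\vartheta)^2>0.01$ for $\vartheta\le3/4$ and $0.026\vartheta^3>0.01$ for $\vartheta\ge3/4$.

**Case 5: $w\ge w_0$.** By (14), $T(w)\le\bar T(w):=I(w)+\int_w^\infty\kappa_+$. We have $\bar T'\le q+\mu\le1.05$, so it suffices to show that $\bar T(w_0)\le1.175w_0$.

We have $\kappa_+\le(\Gamma+\kappa)/2$ and $\int_0^{w_0}\kappa=I(w_0)+2\sigma\,\mathrm{Si}(zw_0)$. By (P2),
$$\int_0^\infty\kappa=\pi(K(z)+\sigma H(z))\le\pi(\sigma+2K(z)).$$
Therefore
$$\bar T(w_0)\le\frac12I(w_0)+\frac12\int_{w_0}^{2\pi}\Gamma+\pi K(z)+\left|\frac\pi2-\mathrm{Si}(zw_0)\right| .$$
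The terms are bounded as follows.

- For $\sigma=+1$, Cases 1 and 3 give $I(w_0)\le0.95$. For $\sigma=-1$, the second mean value theorem and (15) give $I(w_0)\le1/z+w_0^2/12<1.12$.
- $\int_{w_0}^{2\pi}\Gamma\le2.051\log(\pi/w_0)+h(2)<2.026$.
- $K(z)\le0.055$, since $z\ge0.8$.
- The last term is at most $0.31$, since $zw_0\ge1.428$.

Thus $\bar T(w_0)\le0.56+1.013+0.173+0.31=2.056<1.175w_0$.

This proves (11) in all cases. Hence (5) holds for all $z$ and both signs, which is the inequality of Theorem 1. □

### A.6 Optimality and Poisson Sums

**PROOF OF OPTIMALITY IN THEOREM 1.** We use the example of [8, 11]. Let $u$ have $\lfloor\lambda_*s\rfloor\le D$ coordinates equal to $1$ and all others equal to $0$. As $s\to\infty$, we have $L\to\lambda_*^{-1/2}$. The integer-valued variable $\sum_jr_{ji}u_j/\sqrt s$ converges in law to $N_{\lambda_*}$. Therefore
$$\frac{2\Delta}L\ge\frac{\Pr(S=0)}L\to\sqrt{\lambda_*}\,e^{-\lambda_*}I_0(\lambda_*)=\eta.\qquad\square$$

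**PROOF OF COROLLARY 1.** For $D\ge3\lambda$, apply Theorem 1 to $X_j=B_jY_j/\sqrt\lambda$, where the $B_j$ are independent Bernoulli$(\lambda/D)$ variables. Here $L=\mathrm E|Y_1|^3/\sqrt\lambda$ for every $D$. As $D\to\infty$, the sums converge in law to the Poisson sum, and the bound passes to the limit. Equality holds for $Y_1=\pm1$ and $\lambda=\lambda_*$. □

### A.7 The Asymptotic Constant

**PROOF OF THEOREM 2.** For the constant vector, $S/L$ is integer-valued. By Lemma 1,
$$2\Delta\ge\Pr(S=0)=\frac1\pi\int_0^\pi f(y/L)\,dy\ge\frac1\pi\int_0^\pi e^{-y^2/(2L^2)}dy .$$
This is the stated lower bound.

For the upper bound, put
$$p=\Pr(J\le\sqrt L)\ge1-\sqrt L,\quad L_1=\mathrm E[J;J\le\sqrt L],\quad L_2=L-L_1,\quad\ell=\max(L_1/p,\,L/2).$$
Apply (P1), as in Lemma 1, to the summands truncated at $\sqrt L$. This gives
$$f(t)\le\bar f(t):=e^{-t^2\mathrm E\psi(Jt)}\le e^{-pt^2\psi_*(\ell t)}.$$
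Now use the kernel of Section A.5 at scale $\ell$ in place of $L$. Since $\epsilon(y)\le1+y/6$, for all $x$ and both signs,
$$\sigma G(x)\le\frac\ell{\sqrt{2\pi}}+O(\ell^2)+\frac1\pi\int_0^{2\pi}\Gamma(y)\left(\bar f(y/\ell)-e^{-y^2/(2\ell^2)}\right)dy .$$

On $[\pi,2\pi]$, we have $\Gamma\le2q$, and $y^2\psi_*(y)$ is at least a positive constant times $q^2$. This range contributes $O(\ell^2)$.

On $[0,\pi]$, put $t=y/\ell$. Since $\frac12-\psi(y)\le\min(y/10,\,y^2/24)$,
$$\bar f(t)-e^{-t^2/2}\le\bar f(t)\,t^2\left(\tfrac12-\mathrm E\psi(Jt)\right)\le e^{-pt^2(1/2-\ell t/10)}\left(\frac{L_2t^3}{10}+\frac{L^{3/2}t^4}{24}\right).$$
The exponential is at most $e^{-0.18pt^2}$, and $\Gamma(y)\le2.051/y$. By dominated convergence, this range contributes at most
$$\frac{2.051}{10\pi}\sqrt{\frac\pi2}\,L_2+o(L)\le0.082L_2+o(L).$$
Altogether,
$$2\Delta\le\frac{\max(L_1,L/2)}{\sqrt{2\pi}}+0.082L_2+o(L)\le\frac L{\sqrt{2\pi}}+o(L).\qquad\square$$

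## B. HEAVY-TAILED DATA

**PROOF OF THEOREM 3.** The definition of $J$ needs only second moments. Put $\delta=\Pr(J>4)$ and $L_1=\mathrm E[J;J\le4]$. We must show that $|G|\le\eta(L_1+4\delta)$, and we may assume that the right side is less than $1$. Then $\delta<0.54$ and $\eta L_1\le1-\frac32\delta\le(1-\delta)^{3/2}$.

The sum $S'=\sum_jX_j1_{\{|X_j|\le4\}}$ has variance $1-\delta$, and $\Pr(S\ne S')\le\delta/16$. Theorem 1 applies to $S'/\sqrt{1-\delta}$. Since $\sup_tt\,\Phi'(t)<0.242$, changing the normal variance from $1-\delta$ to $1$ changes the probability of $[-x,x]$ by at most $0.242\log\frac1{1-\delta}$. Hence
$$\begin{aligned}|G(x)|&\le\frac\delta{16}+\frac{\eta L_1}{(1-\delta)^{3/2}}+0.242\log\frac1{1-\delta}\\&\le\frac\delta{16}+\eta L_1+\left(1-(1-\delta)^{3/2}\right)+0.242(\delta+\delta^2).\end{aligned}$$
Finally, $1-(1-\delta)^{3/2}\le\frac32\delta-\frac38\delta^2$. So $|G(x)|\le\eta L_1+1.81\delta\le\eta(L_1+4\delta)$. □
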